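# Tight Approximation Exponents for Adaptive Minimum Cost Seed Selection in the Triggering Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) buys seeds round by round, watching each cascade, until $\eta$ of the $n$ users of a network are active. Under independent cascade, greedy policies have a logarithmic approximation ratio. The same policies are also run under linear thresholds (LT), and they apply to any triggering model.

We determine the approximation exponents of AMCSS in the triggering model. Fix any $\epsilon>0$. With arbitrary costs, AMCSS is PSPACE-hard to approximate within $n^{1-\epsilon}$, while always buying the cheapest inactive node has ratio $\eta\le n$. With unit costs, it is PSPACE-hard to approximate within $n^{1/2-\epsilon}$, while greedy selection has ratio $O(\sqrt{\eta\ln n})$. The hard instances are acyclic LT networks in which the total weight entering a node exceeds one by at most an inverse polynomial. For standard LT, where this total is at most one, we prove hardness within $n^{1/2-\epsilon}$ for arbitrary costs and $n^{1/4-\epsilon}$ for unit costs. We do not match these last two bounds.

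## 1 INTRODUCTION

An advertiser who must reach $\eta$ users can save money by recruiting seeds gradually and observing whom they influence. AMCSS asks for the policy of least expected cost. Tang et al. [17] made greedy selection practical for unit costs with ASTI, which estimates truncated influence from multi-root reverse reachable sets. Guo et al. [12] recently gave GAAS, a GPU method for general costs with a guarantee logarithmic in $\eta$.

Both methods are proposed for the independent cascade (IC) and LT models. The theory behind their guarantees is adaptive submodularity [8, 10], which holds under IC but fails under LT [6, 9]. This might be only a limitation of the analysis. Without feedback, IC and LT are two cases of the *triggering model* [13], and a single greedy analysis covers that whole model. We ask whether the adaptive problem also has a good policy that works throughout the model.

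It does not, unless PSPACE = BPP. For arbitrary costs, no efficient policy improves by a polynomial factor on a rule that ignores the edges. For unit costs, greedy selection has the best possible exponent, which is $1/2$. Table 1 lists the bounds.

**Table 1: Our bounds, for every fixed $\epsilon>0$.**

| Model | Costs | PSPACE-hard within | Ratio achieved |
|---|---|---|---|
| Triggering | arbitrary | $n^{1-\epsilon}$ | $\eta$ |
| Triggering | unit | $n^{1/2-\epsilon}$ | $O(\sqrt{\eta\ln n})$ |
| LT, in-weights at most 1 | arbitrary | $n^{1/2-\epsilon}$ | $\eta$ |
| LT, in-weights at most 1 | unit | $n^{1/4-\epsilon}$ | $O(\sqrt{\eta\ln n})$ |

There are two obstacles to such lower bounds. First, AMCSS has no budget, so a policy facing a hard choice can buy every option. Second, a gap of $n^{1-\epsilon}$ leaves almost no room for gadgets. The network must withstand a policy that seeds an $n^{-\epsilon}$ fraction of its nodes. Our contributions are as follows.

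- We build AND gates whose size is nearly linear in the cost of bypassing them.
- We encode an interactive proof in a random monotone circuit that withstands the purchase of nearly as many inputs as it has. The circuit can therefore be nested in itself with almost no loss in the exponent.
- We remove costs at a quadratic increase in size.
- We prove the matching upper bounds for all triggering networks.

## 2 PRELIMINARIES

### 2.1 Influence Diffusion Models

In a *triggering network*, each node $v$ independently draws a *triggering set* $\phi(v)$ of in-neighbors. An edge $(u,v)$ is *live* if $u\in\phi(v)$. A seed activates every node that it reaches along live edges. We write $I(v)$ for the number of nodes that $v$ reaches, including itself. IC is the case in which edges are live independently.

In an *LT network*, $v$ becomes active once the weight from its active in-neighbors reaches a uniform threshold in $[0,1]$. We use two kinds of LT nodes.

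- A *normalized node* has total in-weight at most 1. Its triggering set contains at most one in-neighbor, chosen with probability equal to the edge weight [13].
- A *slack node* has one in-edge of weight 1 and other in-edges of total weight $\delta\le1$. Its triggering set contains the first in-neighbor and at most one other, chosen by weight.

In both cases, the threshold and triggering descriptions give the same probability that $v$ stays inactive against any active set. They therefore give the same law of observations. A network is *normalized* if all its nodes are. The standard LT model is normalized [13, 17]. The definition in [12] omits this condition, although the experiments there satisfy it.

### 2.2 Adaptive Minimum Cost Seed Selection

In each round, a *policy* seeds one inactive node and observes the active set after the cascade ends. Policies may be randomized. A policy that uses batches can be simulated one seed at a time.

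**Definition 2.1 (AMCSS).** Given a network, positive costs $c(v)$ and a target $\eta\le n$, find a policy of minimum expected cost that activates at least $\eta$ nodes in every realization. We call this minimum OPT.

"PSPACE-hard within $\rho$" means that it is PSPACE-hard to distinguish $\mathrm{OPT}\le a$ from $\mathrm{OPT}>\rho a$, where $a$ is part of the input.

**Fact 2.2.** *Given a history, the triggering sets of inactive nodes are independent, each conditioned to avoid the active set. A policy gains nothing from also seeing the triggering sets of active nodes.*

*Proof.* A history imposes one avoidance condition on each inactive node, and a further condition that invol"es only active nodes. Thus the sets of active nodes are conditionally independent of all others. They do not affect later cascades, so the policy can sample them by itself. □

### 2.3 Interactive Proofs

We reduce from deciding whether a quantified Boolean formula $\Psi$ of size $N$ is true. We use the protocol of Shamir [15], as simplified by Shen [16], in the following form.

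**Lemma 2.3.** *There is a $T=N^{O(1)}$ such that the following holds for each prime $H\le 2^N$. Call a pair $(b,h)\in\{0,1\}\times\mathbb F_H$ a move. One can construct in polynomial time a Boolean circuit $\mathrm{Acc}$ on sequences of $T$ moves. Sequences of at most $T$ moves can be labeled good or bad so that:*

1. *The empty sequence is good iff $\Psi$ is true, and a full sequence is good iff $\mathrm{Acc}$ accepts it.*
2. *A good sequence that is not full has a bit $b$ for which all extensions $(b,h)$ are good.*
3. *A bad sequence has, for each $b$, at most $T$ good extensions $(b,h)$.*

*Proof.* In each round of [16], the prover sends a univariate polynomial of degree $N^{O(1)}$. The verifier checks it against the current claim and evaluates it at a random point to obtain the next claim. The last claim is checked directly.

Send each polynomial one bit per move, and take the evaluation point from the last of these moves. Call a sequence good if all checks have passed, the current claim is true, and the unfinished message is a prefix of the correct polynomial. Items 1 and 2 follow. A bad sequence can turn good only when a wrong polynomial agrees with the correct one at the evaluation point. The number of such points is at most the degree, which is at most $T$. □

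## 3 RELATED WORK

**Adaptive Covering.** Golovin and Krause [10] introduced adaptive submodular cover. Its analysis was improved in [8], and Al-Thani et al. [2] obtained a ratio of $4(1+\ln\eta)$ for AMCSS under IC. The logarithmic lower bound there comes from set cover. Fujii and Sakaue [9] showed that LT can be arbitrarily far from adaptive submodular. Chen et al. [6] showed that the adaptivity gap of influence maximization is unbounded in the triggering model. These results limit particular analyses, but leave room for other efficient policies.

**Non-adaptive Seed Selection.** Reaching a target in expectation admits logarithmic bicriteria approximations [11]. With fixed thresholds, Chen [5] proved hardness within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Fixed thresholds supply AND gates directly. In our networks the expected spread is submodular, and the gates come from feedback alone.

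**Techniques.** Condon et al. [7] used interactive proofs to show that stochastic optimization problems are PSPACE-hard to approximate. Our circuit lets a prover resume from earlier transcripts, as in state-restoration attacks [3], and its analysis uses round-by-round soundness [4]. Sharing a small pool of inputs is similar in spirit to Umans's gap amplification [18]. Our cost removal uses the Wright–Fisher process, and our greedy analysis uses the tree-graph inequality of Aizenman and Newman [1].

## 4 THE HARDNESS CONSTRUCTION

### 4.1 Overview

We construct a *lock*, a network whose output node is cheap to activate if $\Psi$ is true and expensive otherwise. Section 4.2 shows how one cascade can reveal where to seed next. Section 4.3 turns this into gates. Section 4.4 encodes the proof system as a circuit, and Section 4.5 nests that circuit to obtain the lock. Section 4.6 removes the costs.

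Fix an integer $d\ge2$, assume that $N$ is large, and set
$$g=N^{2d},\qquad K=g^d .$$
Exponents written $O(1)$ do not depend on $d$. Hence $N^{O(d)}=g^{O(1)}=K^{O(1/d)}$, and we can afford any factor of this form. The symbol $\nu$ denotes a quantity at most $\mathrm{poly}(N)\,e^{-N/3}$, uniformly over policies. It may change from line to line.

Each node has a *level* $j\in\{0,\dots,d\}$ and costs $g^j$. Level-0 nodes have no in-edges and are called *handles*. We build two versions of the lock, *slack* and *normalized*, which differ only in their OR gates.

A *gadget* is an acyclic network with an output node and either zero or two external inputs. Let $J$ be a set of inputs. The gadget *resists $J$ with strength $s$* if
$$\Pr[\text{the output becomes active}]\le \mathbb E[\text{cost}]/s+\nu$$
for every policy that may activate the inputs in $J$ for free and never activates the others.

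**Lemma 4.1.** *Place such a gadget in a larger network, so that it receives edges only from its inputs and cannot reach them. Let $C$ be the cost that a policy spends inside the gadget. With probability at most $\mathbb E[C]/s+\nu$, some round ends with the output active and all inputs outside $J$ inactive.*

*Proof.* A policy for the isolated gadget can sample all outside triggering sets and simulate the given policy. It can determine when each input becomes active, and it stops just before this happens to an input outside $J$. □

### 4.2 Ladders

A *ladder* of rate $p$ has a *key* $r_0$, distinct *candidates* $z_1,\dots,z_L$, and *rungs* $r_1,\dots,r_L$, where $L=N/p$. Rung $r_i$ has an edge of weight $p$ from $z_i$ and an edge of weight $1-p$ from $r_{i-1}$. The output is $r_L$. In our networks, no rung reaches a candidate of its own ladder.

We call $i$ a *break* if $(z_i,r_i)$ is live. If there is a break and no rung is seeded, the output is active iff the candidate at the last break is active.

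Suppose that the key is active. The first inactive rung must then be at a break. Repeatedly activating its candidate activates the output, using at most one candidate per break. The expected number of breaks is only $N$. Without the key, a policy has to guess.

**Lemma 4.2.** *If the key is never active and no rung is seeded, then*
$$\Pr[\text{some rung becomes active}]\le p\cdot\mathbb E[\text{number of active candidates}].$$

*Proof.* Fix all randomness except the choices of the rungs. Until a rung becomes active, candidates are activated in a fixed order, with ties ordered arbitrarily. The $t$-th of them is activated with probability at least $(1-p)^{t-1}$. It is the first one at a break with probability $p(1-p)^{t-1}$. Sum over $t$. □

### 4.3 Gates

We define gates of level $j$ on inputs $x,y$. A level-0 gate is a single handle. For $j\ge1$ there are three constructions, and their new nodes have level $j$.

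- **AND.** Let $p=1/(2Ng)$ and $L=N/p$. Take a *pool* of $L$ AND gates of level $j-1$ on the same inputs. Take $L$ *inner* ladders with key $y$, each having the $L$ pool outputs as candidates. One *outer* ladder has key $x$ and the inner outputs as candidates. Its output is the gate's output.
- **Normalized OR.** Use the same layout with $p=g^{-1/2}$ and $L=N/p$. The pool now has $L^2$ normalized OR gates of level $j-1$, and each inner ladder has $L$ of its own.
- **Slack OR.** Take a path of $N^2$ new nodes leaving $x$, with edges of weight 1. Each new node also has an edge of weight $1/N$ from $y$. The last node is the output.

A realization is *typical* if each of the following counts lies in $[1,2N]$:

- the number of breaks in a ladder;
- the number of inner ladders of an AND gate that have a break at a given pool member;
- the number of live edges from $y$ in a slack OR gate.

Each count is binomial with mean $N$. In a network of polynomial size, a realization is therefore typical with probability $1-\nu$.

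**Lemma 4.3.** *For $1\le j\le d$, the level-$j$ AND gate resists $\{x\}$ and resists $\{y\}$, and both OR gates resist $\emptyset$, all with strength $g^j$.*

*Suppose that the realization is typical and the active inputs satisfy the gate. Then a policy can activate the output by seeding at most $(4N^2)^j$ handles for AND, at most $(2N^2\sqrt g)^j$ handles for normalized OR, and none for slack OR.*

*Proof.* The claims for slack OR are immediate. For the other gates we use induction, starting from the trivial case $j=0$.

A policy seeds a level-$j$ node with probability at most its expected spending on that level divided by $g^j$. Stop it just before such a seed. Let $Q$ count the active pool outputs, and let $C$ be the spending in the pool. By induction and Lemma 4.1, $\mathbb E Q\le \mathbb E C/g^{j-1}+\nu$. It remains to show that the output becomes active with probability at most $\mathbb E Q/g+\nu$.

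*AND without $y$.* Condition on the choices of the outer ladder. Its last break selects one inner ladder, whose output must become active. Lemma 4.2 bounds the probability by $p\,\mathbb E Q+\nu$.

*AND without $x$.* In a typical realization, at most $2NQ$ inner outputs are active. Lemma 4.2 for the outer ladder gives $2Np\,\mathbb E Q+\nu=\mathbb E Q/g+\nu$.

*OR without either input.* The expected number of active inner outputs is at most $p\,\mathbb E Q$. A second use of Lemma 4.2 gives $p^2\,\mathbb E Q=\mathbb E Q/g$.

For the last claim, a ladder needs at most $2N$ candidates with its key and at most $L$ without it. So AND needs at most $4N^2$ pool members, and normalized OR needs at most $2NL=2N^2\sqrt g$. □

### 4.4 A Circuit with Few Inputs

We next consider monotone circuits with *buttons* as inputs, AND and OR gates of fan-in two, and *coins*. A coin has one input wire. It is independently *open* with a given probability, and it is true iff it is open and its input is true. A player presses buttons adaptively, making them true, and sees all wire values.

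Set $f=4g$ and $P=24N^2f$. Choose a prime $H=g^{O(1)}$ with
$$H\ge\max\{P,\ fN(3Nf+T)\}.$$
The circuit has stages $0,\dots,T$. Stage 0 has one *slot*, numbered 0. Every later stage has slots $0,\dots,H-1$. There is a button $\mathrm{occ}[0,0]$, and a button $s[t,b,i]$ for each $t<T$, bit $b$ and residue $i$ modulo $P$. Define
$$\begin{aligned}
\mathrm{fire}[t,h,b]&=\mathrm{occ}[t,h]\wedge s[t,b,h\bmod P],\\
\mathrm{link}[t,h,b,h']&=\text{a coin on }\mathrm{fire}[t,h,b]\text{, open with probability }N/H,\\
\mathrm{occ}[t+1,h']&=\textstyle\bigvee_{h,b}\mathrm{link}[t,h,b,h'].
\end{aligned}$$

A true link extends the sequence of moves stored in slot $h$ by $(b,h')$ and stores the result in slot $h'$. To implement this, let a wire $\mathrm{reg}[t,h,i,a]$ state that bit $i$ of the stored sequence equals $a$. For a position $i$ within the first $t$ moves, set
$$\mathrm{reg}[t+1,h',i,a]=\textstyle\bigvee_{h,b}\big(\mathrm{link}[t,h,b,h']\wedge\mathrm{reg}[t,h,i,a]\big).$$
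For a position in the new move, take the OR of those links into $h'$ whose move has value $a$ there. An empty OR is a coin that never opens.

By De Morgan's laws, write $\mathrm{Acc}$ as a monotone circuit $\mathrm{Acc}^+$ in the bits and their negations. The output is
$$\textstyle\bigvee_h\big(\mathrm{occ}[T,h]\wedge \mathrm{Acc}^+(\mathrm{reg}[T,h,\cdot,\cdot])\big).$$
All large ORs are balanced binary trees. The circuit has size $g^{O(1)}$, but only $2TP+1=gN^{O(1)}$ buttons. We add to the definition of "typical" that each fire wire has between 1 and $2N$ open coins.

**Lemma 4.4.**

*(a) If $\Psi$ is true and the coins are typical, a player can mark $N^{O(1)}$ wires one at a time, ending with the output. Each marked wire is a button, a gate satisfied by its marked inputs, or an open coin with a marked input. The player looks at a coin only after marking its input.*

*(b) If $\Psi$ is false, a player who presses $Q$ buttons makes the output true with probability at most $\mathbb E Q/g+\nu$.*

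*Proof.* (a) At each stage, choose the bit from Lemma 2.3(2), fire the current slot, and follow one open coin. The stored sequence stays good. Copying one of its bits takes at most one AND gate and $O(\log H)$ OR gates. At the end, mark the true wires of one copy of $\mathrm{Acc}^+$ and a path to the output.

(b) Process the true fire wires one at a time, revealing their coins one by one. Apart from the initial slot, a slot is *occupied* once an open coin into it has been revealed. Stop after $f$ fires, or as soon as a fire shows more than $2N$ open coins, which has probability $\nu$. Let $F$ be the number of fires processed. Whenever a coin is revealed, at most $3Nf$ slots are occupied.

A *class* consists of the slots of one stage with the same residue modulo $P$. It has at most $2H/P$ slots. Call a coin *crowded* if, when it is revealed, the class of its target already contains an occupied slot. Each fire has at most $6NfH/P$ crowded coins. The number $X$ of open crowded coins therefore satisfies
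$$\mathbb E X\le \frac NH\cdot\frac{6NfH}{P}\cdot\mathbb E F=\frac{\mathbb E F}{4}.$$
Each press accounts for at most one fire of the first occupied slot of a class. Every other occupied slot was entered by a crowded coin and fires at most twice. Thus $F\le Q+2X$, and so $\mathbb E F\le2\,\mathbb E Q$.

Call a coin *fatal* if its target is already occupied, or if its move makes the stored sequence good. Until a fatal coin opens, each occupied slot is reached by a unique chain of links and stores exactly one sequence, which is bad. During that time each fire has at most $3Nf+T$ fatal coins. Hence some fatal coin opens with probability at most
$$\mathbb E F\cdot N(3Nf+T)/H\le\mathbb E F/f.$$
Also $\Pr[F=f]\le\mathbb E F/f$. If none of these events occurs, all true fires are processed and the output is false. The total probability is at most $4\,\mathbb E Q/f+\nu$. □

### 4.5 The Lock

A level-0 lock is a handle. To obtain a level-$j$ lock, take the circuit and make three replacements:

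- each button becomes the output of a fresh level-$(j-1)$ lock;
- each gate becomes a level-$j$ gate;
- each coin becomes a level-$j$ node with one in-edge, whose weight is the opening probability.

Let $\mathcal L$ be the level-$d$ lock, and let $o$ be its output, which costs $K$. Each node of $\mathcal L$ has at most two possible triggering sets.

**Lemma 4.5.** *The lock $\mathcal L$ can be built in polynomial time. There is an integer $A=g^{O(1)}$ with the following properties, where $k=A$ in the slack version and $k=A\sqrt K$ in the normalized version.*

*(a) $\sum_v c(v)\le AK$, and $c(u)+\sum_{v\in N_{\mathrm{out}}(u)}c(v)\le A\,c(u)$ for every node $u$.*

*(b) If $\Psi$ is true, some policy seeds at most $k$ handles and activates $o$ with probability $1-\nu$.*

*(c) If $\Psi$ is false, every policy activates $o$ with probability at most $2\,\mathbb E[\mathrm{cost}]/K+\nu$.*

*Proof.* (a) A lock directly contains $gN^{O(1)}$ smaller locks and $g^{O(1)}$ gates and coins. A gate directly contains at most $gN^{O(1)}$ smaller gates and $g^{O(1)}$ other nodes. So a level-$j$ lock or gate has at most $g^{O(1)}(gN^{O(1)})^{j-i}=g^{j-i+O(1)}$ nodes of level $i$. Its total cost is $g^{j+O(1)}$. A level-$i$ node and all its out-neighbors lie in a single lock or gate of level at most $i+1$. Both bounds follow.

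(b) Follow Lemma 4.4(a). Mark a button by opening its lock recursively, and mark a gate by using Lemma 4.3. Coins become visible when their inputs become active. The number of handles satisfies $k_j\le N^{O(1)}(k_{j-1}+k'_j)$, where $k'_j$ is the bound for a level-$j$ gate. This gives $N^{O(d)}$ in the slack version and $N^{O(d)}g^{d/2}$ in the normalized version.

(c) We show by induction that a level-$j$ lock has strength $g^j/2$. This is trivial for $j=0$. Let $C_0$ be the spending in the smaller locks, and let $C_1$ be the remaining spending.

A *fault* occurs if a coin is seeded, or if a round ends with a gate output active although the active inputs do not satisfy that gate. By Lemmas 4.1 and 4.3, a fault has probability at most $2\,\mathbb E C_1/g^j+\nu$. The factor 2 accounts for the two inputs of an AND gate.

A circuit player can simulate the policy until the first fault. The player samples all triggering sets except those of the circuit's coins, and presses a button when the output of its lock becomes active. Before a fault, every active wire is true in the circuit. The player therefore sees every coin that the simulation needs. By induction, the number of presses satisfies $\mathbb E Q\le2\,\mathbb E C_0/g^{j-1}+\nu$. Lemma 4.4(b) now bounds the total success probability by $2\,\mathbb E[C_0+C_1]/g^j+\nu$. □

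### 4.6 Removing Costs

We replace each expensive node by a population whose last generation descends from one hidden ancestor. Let
$$\beta=32A,\qquad m(v)=A\beta N\,c(v),\qquad W(v)=\beta\, m(v).$$
A handle remains a single node and serves as its own last layer. Every other node $v$ of $\mathcal L$ becomes a *block* with layers $0,\dots,N\,W(v)$, each containing $W(v)$ nodes.

- A node in layer $j\ge1$ has an edge of weight $1/W(v)$ from every node in layer $j-1$.
- A node in layer 0 draws a *type* from the distribution of $\phi(v)$. For each in-neighbor $u$ of $v$, it also draws a *port* uniformly from the last layer of $u$. Its triggering set consists of the ports for the members of its type.

If $v$ is normalized, so are all nodes in its block. If $v$ is a slack node, give each layer-0 node a private normalized *helper*. The helper chooses the port for the weight-1 edge and feeds the node with weight 1. The layer-0 node is then a slack node with in-weight $1+1/N$.

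Let $n_1$ be the number of nodes so far, and let $\eta$ be the least multiple of $W(o)$ that is at least $4n_1$. Attach $\eta/W(o)$ private leaves, with weight 1, to each node in the last layer of $o$. All costs are now 1.

Seeding a helper acts like seeding its node, and a helper is active only if its node is. By Fact 2.2, helpers give no useful information. Neither do leaves. We keep both only in the node counts.

**Lemma 4.6.** *This instance has $n\le K^2g^{O(1)}$ nodes. If $\Psi$ is true, then $\mathrm{OPT}\le2k$. If $\Psi$ is false, then $\mathrm{OPT}\ge K/5$.*

*Proof.* The size bound follows from $\sum_vc(v)^2\le AK^2$.

Two nodes in the last layer of a block of width $W$ have different layer-0 ancestors with probability $(1-1/W)^{NW}\le e^{-N}$. So with probability $1-\nu$, every block has a *founder*, a layer-0 node from which its whole last layer descends. The founders' types form a realization $\phi$ of $\mathcal L$. This realization is independent of the remaining randomness $Z$, which includes all ports.

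If only handles are seeded, the last layer of $v$ is entirely active when $v$ is active under $\phi$, and entirely inactive otherwise. For true $\Psi$, run the policy of Lemma 4.5(b), and seed everything if it fails. This costs at most $k+\nu n\le 2k$.

Now let $\Psi$ be false, and let $\pi$ be a feasible policy that uses $Q$ seeds. We construct a policy $\sigma$ for $\mathcal L$.

*The simulation.* The policy $\sigma$ samples $Z$. If some block has no founder, it seeds $o$ and stops. Otherwise it runs $\pi$ on $(Z,\phi)$. Call $v$ *owned* if it is active in the run of $\sigma$. By Fact 2.2, we may let $\sigma$ know $\phi(v)$ for owned $v$.

Whenever $\pi$ seeds a handle, $\sigma$ seeds it too. After each seed of $\pi$, the policy $\sigma$ updates the blocks in topological order. It buys an unowned node $v$ in two cases:

1. before updating block $v$, if its founder has an active port in the block of an unowned in-neighbor;
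2. after updating block $v$, if some layer has fewer than $m(v)$ inactive nodes, or the last layer has at least $m(v)$ active nodes.

This is a valid policy. If $v$ is unowned, then so are all members of $\phi(v)$. Unless case 1 applies, no port activates the founder, so $\sigma$ can update the block without knowing $\phi(v)$.

Call a seed in block $u$ *blind* if its layer has at least $m(u)$ inactive nodes when it is chosen. By case 2, every seed in an unowned block is blind. Also, a block that remains unowned has an inactive founder. Every active node in its last layer therefore descends from a blind seed in that same block.

*Purchases in case 1.* Given the history of $\pi$, the inactive nodes of one layer are exchangeable, since swapping two of them preserves the network and the history. A given port has one ancestor in each layer of its block. Hence, for each out-neighbor $v$ of $u$, a blind seed in $u$ is the ancestor of the port of $v$'s founder with conditional probability at most $1/m(u)$.

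*Purchases in case 2.* The *kin* of $v$ are the nodes in its block whose layer-0 ancestor has type $\phi(v)$. They include the whole last layer. Call $v$ *thin* if some layer has fewer than $2m(v)$ kin.

For each of the at most two types, the fraction of a layer that descends from this type is a martingale in the layer index. Once it falls below $2/\beta$, it ends at 1 with probability at most $2/\beta$. Thus $\Pr[v\text{ is thin}]\le4/\beta$.

If $v$ is bought in case 2 and is not thin, some layer has at least $m(v)$ active kin. The members of $\phi(v)$ are still unowned. So each of these kin was activated by a blind seed in a block $u$, with $u=v$ or $u\in N_{\mathrm{in}}(v)$, along a path that stays in blocks $u$ and $v$.

For a blind seed $x$ in such a block $u$, consider the previously inactive nodes in each layer of $v$. Take the fraction of them that $x$ reaches by such a path, and let $Y(x,v)$ be its maximum over the layers that have inactive nodes.

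Condition on the history of $\pi$. By Fact 2.2, each inactive node beyond layer 0 chooses independently and uniformly among the inactive nodes of the preceding layer. The fractions therefore form a martingale. It starts in the layer of $x$ if $u=v$, and in layer 0 otherwise. By exchangeability, its initial mean is at most $1/m(u)$. Doob's maximal inequality gives
$$\mathbb E[Y(x,v)\mid\text{history}]\le\int_0^1\min\Big\{1,\frac1{y\,m(u)}\Big\}\,dy=\frac{1+\ln m(u)}{m(u)}.$$
Activating $m(v)$ kin in one layer requires $\sum_xY(x,v)\ge1/\beta$. This has probability at most $\beta\,\mathbb E\sum_xY(x,v)$.

*Total cost.* By Lemma 4.5(a), the expected purchases charged to one blind seed in $u$ cost at most
$$A\,c(u)\cdot\frac{1+\beta(1+\ln m(u))}{m(u)}\le1$$
for large $N$. Thin nodes cost at most $4AK/\beta=K/8$ in expectation. Hence $\sigma$ has expected cost at most $\mathbb E Q+K/8+\nu$.

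If $o$ is unowned at the end, at most $n_1+\eta/\beta+Q$ nodes are active. Feasibility then forces $Q\ge\eta/2\ge K$. So $\sigma$ activates $o$ with probability at least $1-\mathbb E Q/K$. By Lemma 4.5(c),
$$1-\frac{\mathbb E Q}{K}\le\frac{2\,\mathbb E Q}{K}+\frac14+\nu,$$
which gives $\mathbb E Q\ge K/5$. □

### 4.7 The Complete Reduction and Analysis

**Theorem 4.7.** *Fix $\epsilon>0$.*

*(a) On acyclic triggering networks, AMCSS is PSPACE-hard within $n^{1-\epsilon}$ for integer costs at most $n$, and within $n^{1/2-\epsilon}$ for unit costs. For some $\gamma=\gamma(\epsilon)>0$, the hard instances are also LT networks in which every node has total in-weight at most $1+n^{-\gamma}$.*

*(b) On acyclic normalized LT networks, AMCSS is PSPACE-hard within $n^{1/2-\epsilon}$ for integer costs at most $n$, and within $n^{1/4-\epsilon}$ for unit costs.*

*No randomized polynomial-time policy attains any of these ratios unless PSPACE = BPP.*

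*Proof.* For general costs, let $n_0$ be the number of nodes of $\mathcal L$. Then $K\le n_0\le AK$, since each circuit has at least $g$ buttons. Attach $n_0$ leaves of cost $K$ to $o$ with weight 1, and set $\eta=n_0+1$.

If $\Psi$ is true, run the policy of Lemma 4.5(b), and buy $o$ if it fails. This gives $\mathrm{OPT}\le2k$. If $\Psi$ is false, a feasible policy must buy a leaf or activate $o$. By Lemma 4.5(c), $1\le3\,\mathbb E[\mathrm{cost}]/K+\nu$, so $\mathrm{OPT}\ge K/4$. This instance has $n\le K^{1+O(1/d)}$ nodes.

For unit costs, use Lemma 4.6, where $n\le K^{2+O(1/d)}$.

In both cases the gap is at least $K/(10k)$. This is $K^{1-O(1/d)}$ in the slack version and $K^{1/2-O(1/d)}$ in the normalized version. A sufficiently large constant $d$ gives all four exponents. The in-weights are at most $1+1/N$, and $n$ is polynomial in $N$, which gives $\gamma$.

Finally, all costs are polynomially bounded. Repeated simulation therefore estimates the expected cost of a polynomial-time policy within a factor of 2 with high probability. Applying the reduction with $\epsilon/2$ turns a policy with one of the stated ratios into a BPP algorithm for $\Psi$. □

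**Discussion.** Part (b) shows that, unless PSPACE = BPP, the polylogarithmic guarantees of [12, 17] cannot extend to standard LT. This holds even for unit costs and one seed per round, and no change of estimator or selection rule can restore them. The theorem says nothing against those guarantees under IC.

## 5 MATCHING POLICIES

### 5.1 Arbitrary Costs

**Theorem 5.1.** *In every triggering network, repeatedly seeding a cheapest inactive node has ratio at most $\eta$.*

*Proof.* Fix a realization, and let $u$ be the last seed. Just before $u$ is bought, all cheaper nodes are active and fewer than $\eta$ nodes are active. Every feasible seed set must therefore contain a node of cost at least $c(u)$. The policy buys at most $\eta$ nodes, each of cost at most $c(u)$. □

### 5.2 Unit Costs

In round $i$, let $\eta_i$ be the remaining target. Let $G_i$ be the network on the inactive nodes, with the conditional triggering sets of Fact 2.2. For a normalized node, this means dividing its remaining weights by one minus its active in-weight.

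A policy is *$\alpha$-greedy* if the expected truncated influence $\mathbb E\min\{I(v),\eta_i\}$ of its seed in $G_i$ is at least $\alpha$ times the maximum. This is the selection rule of [17]. These expectations lie in $[1,n]$. If $G_i$ can be sampled efficiently, simulation therefore achieves $\alpha=1/2$ in polynomial time with exponentially small failure probability.

We first show that small truncated influence rules out large cascades.

**Lemma 5.2.** *In a triggering network with at most $n$ nodes, let $\mu=\max_v\mathbb E\min\{I(v),\eta\}$ and $s=8\mu^2\ln(4n)$. If $s\le\eta$, then with probability at least $1/2$, every node $v$ has $I(v)<s$.*

*Proof.* Let $\chi=\max_v\mathbb E I(v)$. We follow the tree-graph argument of [1].

Suppose that $v$ reaches $x_1,\dots,x_j$. A live out-tree connecting them has one of $(2j-3)!!$ binary shapes, where $(-1)!!=1$. Each shape consists of $2j-1$ directed paths, some possibly empty. A node has at most one in-edge in the tree, so these paths are certified by the triggering sets of disjoint sets of nodes.

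On a finite product space, the probability that events occur on disjoint sets of coordinates is at most the product of their probabilities [14]. Summing over the endpoints of the paths, from the leaves toward $v$, gives
$$\mathbb E\,I(v)^j\le(2j-3)!!\,\chi^{2j-1}.$$
Since $\sum_{j\ge1}(2j-3)!!/(2^jj!)=1$, we obtain $\mathbb E\exp\big(I(v)/(2\chi^2)\big)\le1+1/\chi\le2$. Thus
$$\chi\le2\mu\quad\Longrightarrow\quad\Pr[I(v)\ge s]\le\frac1{2n}\ \text{ for all }v. \tag{1}$$

Suppose that $\chi>2\mu$. Empty each triggering set independently with probability $t$. The maximum expected influence is continuous in $t$ and equals $1\le\mu$ at $t=1$. So it equals $2\mu$ for some $t$. Apply (1) to that thinned network. A maximizing node satisfies
$$2\mu=\mathbb E I(v)\le\mathbb E\min\{I(v),\eta\}+n\Pr[I(v)\ge s]\le\mu+\tfrac12,$$
which contradicts $\mu\ge1$. Hence $\chi\le2\mu$, and a union bound in (1) proves the lemma. □

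**Theorem 5.3.** *In every triggering network with unit costs, an $\alpha$-greedy policy has expected cost at most*
$$\frac8\alpha\sqrt{\eta\cdot\mathrm{OPT}\cdot\ln(4n)}.$$
*In particular, its ratio is $O(\alpha^{-1}\sqrt{\eta\ln n})$.*

*Proof.* Let $k^*$ be the least number of seeds that reach $\eta$ nodes in the actual realization. Let $M_i$ be its conditional expectation before round $i$. Then $M_i$ is a martingale, $M_i\ge1$, and $M_1\le\mathrm{OPT}$.

Let $\mu_i$ be the maximum expected truncated influence in $G_i$, and put $s_i=8\mu_i^2\ln(4n)$. No live edge leaves the active set, so the optimal seeds reach at least $\eta_i$ nodes within $G_i$. If $s_i\le\eta_i$, Lemma 5.2 gives $M_i\ge\eta_i/(2s_i)$. Otherwise the same bound follows from $M_i\ge1$. Therefore
$$\mu_i\ge\frac14\sqrt{\frac{\eta_i}{M_i\ln(4n)}}.$$

Let $\Phi_i=\sqrt{\eta_iM_i}$, with $\eta_i=0$ after termination. In each round before termination, the Cauchy–Schwarz inequality gives
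$$\mathbb E[\Phi_{i+1}\mid\text{history}]\le\sqrt{(\eta_i-\alpha\mu_i)M_i}\le\Phi_i-\frac{\alpha\mu_i}{2}\sqrt{\frac{M_i}{\eta_i}}\le\Phi_i-\frac{\alpha}{8\sqrt{\ln(4n)}}.$$
Summing over the at most $\eta$ rounds and using $\Phi_1\le\sqrt{\eta\cdot\mathrm{OPT}}$ completes the proof. □

## 6 CONCLUSION

Unless PSPACE = BPP, the best approximation exponent for AMCSS in the triggering model is $1$ for arbitrary costs and $1/2$ for unit costs. Simple policies attain both. Logarithmic guarantees thus need more than submodular spread and reverse reachable sampling.

For normalized LT, the exponent lies between $1/2$ and $1$ for arbitrary costs, and between $1/4$ and $1/2$ for unit costs. The loss in our reduction comes entirely from the normalized OR gate, whose legitimate use costs about the square root of its strength. Determining these two exponents remains open.

## REFERENCES

[1] M. Aizenman and C. M. Newman. 1984. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36.

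[2] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum Cost Adaptive Submodular Cover. arXiv:2208.08351.

[3] E. Ben-Sasson, A. Chiesa, and N. Spooner. 2016. Interactive Oracle Proofs. In *TCC*.

[4] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. N. Rothblum, R. D. Rothblum, and D. Wichs. 2019. Fiat-Shamir: From Practice to Theory. In *STOC*.

[5] N. Chen. 2009. On the Approximability of Influence in Social Networks. *SIAM J. Discrete Math.* 23.

[6] W. Chen, B. Peng, G. Schoenebeck, and B. Tao. Adaptive Greedy versus Non-adaptive Greedy for Influence Maximization. arXiv:1911.08164.

[7] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. 1997. Random Debaters and the Hardness of Approximating Stochastic Functions. *SIAM J. Comput.* 26.

[8] H. Esfandiari, A. Karbasi, and V. Mirrokni. 2021. Adaptivity in Adaptive Submodularity. In *COLT*.

[9] K. Fujii and S. Sakaue. Beyond Adaptive Submodularity: Approximation Guarantees of Greedy Policy with Adaptive Submodularity Ratio. arXiv:1904.10748.

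[10] D. Golovin and A. Krause. 2011. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. *J. Artif. Intell. Res.* 42. Revised as arXiv:1003.3967.

[11] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. 2013. On minimizing budget and time in influence propagation over social networks. *Social Netw. Anal. Mining* 3.

[12] G. Guo, C. Feng, Y. Li, and J. Shi. 2026. Efficient GPU-Accelerated Adaptive Minimum Cost Seed Selection. *PVLDB* 19(11), 3427–3439.

[13] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[14] D. Reimer. 2000. Proof of the van den Berg–Kesten Conjecture. *Combin. Probab. Comput.* 9.

[15] A. Shamir. 1992. IP = PSPACE. *J. ACM* 39.

[16] A. Shen. 1992. IP = PSPACE: Simplified Proof. *J. ACM* 39.

[17] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, and A. Lim. 2019. Efficient Approximation Algorithms for Adaptive Seed Minimization. In *SIGMOD*. arXiv:1907.09668.

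[18] C. Umans. 1999. Hardness of Approximating $\Sigma_2^p$ Minimization Problems. In *FOCS*.
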